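# A short proof of the complexity of Inexact Restoration for functions with inexact evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Krejić, and Martínez (*Mathematics of Computation* 89, pp. 253–278, 2020) analyzed an Inexact Restoration method for minimizing a function that is evaluated inexactly. They assumed computable restoration and regularized steps, an objective bounded below, a bounded inaccuracy measure, and Lipschitz-type conditions along the iterates. They showed that only $O(\varepsilon_{feas}^{-1})$ iterates are insufficiently accurate, and that only $O(\varepsilon_{opt}^{-2})$ or $O(\varepsilon_{opt}^{-3/2})$ iterates, for quadratic or cubic regularization respectively, are not nearly stationary. We give a shorter proof, which rests on one monotone quantity, covers both regularizations at once, and needs no bound on the inaccuracy measure. The constants are no larger than the original ones, apart from two corrections that we show to be necessary: one more evaluation per iteration, and a dependence on the smallest positive regularization parameter when that parameter is large.

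**Key words:** Inexact Restoration, merit function, regularization, worst-case evaluation complexity.

**Mathematics Subject Classification:** 65K05, 90C30, 90C60.

## 1 Introduction

Worst-case bounds for nonconvex minimization have been studied intensively since the work of Nesterov and Polyak [15]. With exact evaluations and Lipschitz-continuous derivatives, regularized models of first and second order produce a gradient of norm at most $\varepsilon$ within $O(\varepsilon^{-2})$ and $O(\varepsilon^{-3/2})$ evaluations, respectively [3, 10, 15]. When accurate values are expensive, a method must also decide how accurately to evaluate. Inexact Restoration (IR), originally a technique for constrained optimization [13], was adapted to this task in [4, 11] by treating inaccuracy as infeasibility.

In [5], Birgin, Krejić, and Martínez considered the problem

$$\underset{x}{\text{Minimize}}\ f(x,y)\quad\text{subject to}\quad h(y)=0,\quad x\in\Omega=\{x\in\mathbb R^n \mid c_E(x)=0,\ c_I(x)\le 0\}. \tag{1}$$

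Here $Y$ is an arbitrary set of evaluation procedures, $f:\mathbb R^n\times Y\to\mathbb R$, and $h:Y\to[0,\infty)$ measures inaccuracy. Their main result [5, Theorems 3.1 and 3.2] says that, under the assumptions recalled below, an IR method for (1) retains the two orders above. The outer algorithm was extended to metric spaces in [6], where its analysis is referred back to [5]. Other IR algorithms were analyzed in [1, 7, 8]. We know of no other proof of this result.

The difficulty is that the merit function $\theta f+(1-\theta)h$ changes whenever the penalty parameter $\theta$ decreases. In [5], the merit inequality is divided by $\theta$, so each update increases the weight of $h$ and creates an error term. The series of errors is then controlled by upper bounds on $h$ and on $1/\theta$. Fourteen auxiliary statements precede the two theorems.

In this paper the merit function is measured from a different origin:

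$$\theta\,(f-f_{\min})-(1-\theta)\,(M-h).$$

If $f\ge f_{\min}$ and $h\le M$, decreasing $\theta$ cannot increase this expression, so no error terms arise. For a suitable $M$, the inequality $h\le M$ follows from the same monotonicity and need not be assumed. Three auxiliary statements then suffice for both theorems.

Shifting a merit function is not a new idea. For stochastic IR trust-region methods, Bellavia, Krejić, Morini, and Rebegoldi [2, Section 3.1] add a term $\theta\Sigma$ to the merit function; see also [14]. Up to an additive constant, this is the expression above with $M$ an assumed upper bound on $h$. In the analysis of penalty and sequential quadratic programming methods, one often subtracts $f_{\min}$ and gives unit weight to the infeasibility [9, 12, 16]. That normalization suggested our value of $M$. What we add is a combination of the two devices that needs no bound on $h$ and improves the feasibility constant of [5] for all parameter values. Our treatment of the regularized subproblems is the standard one [3, 5], done once for both orders, with a short addition that closes a gap in [5]. No result from these works is used in the proofs.

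Section 2 treats the outer algorithm. Section 3 treats the optimization phase, proves the main theorem, and compares it with the original statement. Section 4 contains closing comments.

**Notation.** Norms are Euclidean, and $\nabla c_E$, $\nabla c_I$ are transposed Jacobians. Statement and equation numbers of [5] refer to its revision of January 31, 2019.

## 2 Main algorithm

Let $\Phi(x,y,\theta)=\theta f(x,y)+(1-\theta)h(y)$. The following is the outer algorithm of [5], which has no stopping test.

**Algorithm 2.1.** Choose $x_0\in\Omega$, $y_0\in Y$, $\theta_0,r\in(0,1)$, and $\alpha,\beta,\nu>0$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** *Restoration.* Find $y_k^{\rm re}\in Y$ with

$$h(y_k^{\rm re})\le r\,h(y_k),\qquad f(x_k,y_k^{\rm re})\le f(x_k,y_k)+\beta h(y_k). \tag{2}$$

Write $d_k=h(y_k)-h(y_k^{\rm re})$ and $e_k=f(x_k,y_k^{\rm re})-f(x_k,y_k)$.

**Step 2.** *Penalty parameter.* If

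$$\Phi(x_k,y_k^{\rm re},\theta)\le\Phi(x_k,y_k,\theta)-\tfrac{1-r}{2}\,d_k \tag{3}$$

holds for $\theta=\theta_k$, take $\theta_{k+1}=\theta_k$. If not, take $\theta_{k+1}=\dfrac{(1+r)d_k}{2(e_k+d_k)}$.

**Step 3.** *Optimization.* Find $y_{k+1}\in Y$ and $x_{k+1}=x_k+s_k\in\Omega$ with

$$f(x_{k+1},y_{k+1})\le f(x_k,y_k^{\rm re})-\alpha\|s_k\|^\nu, \tag{4}$$

$$\Phi(x_{k+1},y_{k+1},\theta_{k+1})\le\Phi(x_k,y_k,\theta_{k+1})-\tfrac{1-r}{2}\,d_k. \tag{5}$$

**Assumption A1** *At every iteration, some $y_k^{\rm re}$ satisfying (2) can be found in finite time.*

Everything we need about Step 2 follows from the fact that (3) is linear in $\theta$. Define

$$\bar\theta=\frac{1-r^2}{2(1+\beta-r)},\qquad \theta_{\min}=\min\{\theta_0,\bar\theta\}>0.$$

**Lemma 2.1** *Suppose that Assumption A1 holds. Then $\theta_{\min}\le\theta_{k+1}\le\theta_k$ for all $k$. Moreover, if $y_{k+1}=y_k^{\rm re}$, then (4) implies (5).*

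*Proof:* Inequality (3) can be written as

$$\theta\,(e_k+d_k)\le\tfrac{1+r}{2}\,d_k. \tag{6}$$

By (2), $d_k\ge(1-r)h(y_k)\ge0$ and $e_k\le\beta d_k/(1-r)$, so (6) holds for $\theta=\bar\theta$. If (6) fails for $\theta=\theta_k>0$, then $e_k+d_k>0$ and Step 2 selects the largest solution of (6). This solution lies in $[\bar\theta,\theta_k)$. The first claim follows by induction.

In either case, (3) holds for $\theta=\theta_{k+1}$. If $y_{k+1}=y_k^{\rm re}$ and (4) holds, then $\Phi(x_{k+1},y_{k+1},\theta_{k+1})\le\Phi(x_k,y_k^{\rm re},\theta_{k+1})$, and (5) follows. $\square$

The next assumption is weaker than its counterpart in [5], because $h_{\max}=+\infty$ is allowed.

**Assumption A2** *There are $f_{\min}\in\mathbb R$ and $h_{\max}\in(0,+\infty]$ such that $f\ge f_{\min}$ on $\Omega\times Y$ and $h\le h_{\max}$ on $Y$.*

We abbreviate

$$h_k=h(y_k),\qquad F_k=f(x_k,y_k)-f_{\min},\qquad \Delta_k=f(x_k,y_k^{\rm re})-f(x_{k+1},y_{k+1}).$$

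These three quantities are nonnegative. We also define

$$c=\frac{(1-r)^2}{2},\qquad M=\min\Big\{h_{\max},\ h_0+\frac{\theta_0}{1-\theta_0}F_0\Big\},$$

$$C=\frac{\theta_0F_0+(1-\theta_0)h_0+(\theta_0-\theta_{\min})M}{c}. \tag{7}$$

The following theorem is the core of the argument.

**Theorem 2.1** *Suppose that Assumptions A1 and A2 hold. Then every sequence generated by Algorithm 2.1 satisfies*

$$\sum_{k=0}^\infty h_k\le C,\qquad \sum_{k=0}^\infty\Delta_k\le F_0+\beta C. \tag{8}$$

*Proof:* Let $\Psi_k=\theta_kF_k-(1-\theta_k)(M-h_k)$. Subtract $\theta_{k+1}f_{\min}+(1-\theta_{k+1})M$ from both sides of (5), and use $d_k\ge(1-r)h_k$ and $\theta_{k+1}\le\theta_k$. Whenever $h_k\le M$, this gives

$$\Psi_{k+1}+c\,h_k\ \le\ \theta_{k+1}F_k-(1-\theta_{k+1})(M-h_k)\ \le\ \Psi_k. \tag{9}$$

The condition $h_k\le M$ always holds. This is clear if $M=h_{\max}$. Otherwise $\Psi_0=0$, and we argue by induction: $\Psi_k\le0$ forces $h_k\le M$, and then $\Psi_{k+1}\le0$ by (9).

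Since $\Psi_k\ge-(1-\theta_{\min})M$ for all $k$, summing (9) yields

$$c\sum_k h_k\le\Psi_0+(1-\theta_{\min})M=cC.$$

Finally, (2) gives $\Delta_k\le F_k-F_{k+1}+\beta h_k$, and summing proves the second bound. $\square$

## 3 Algorithm for the optimization phase

In this section $\nu\in\{2,3\}$, and the functions $c_E$, $c_I$, and $f(\cdot,y)$, $y\in Y$, are continuously differentiable. In [5], Step 3 of Algorithm 2.1 is carried out as follows.

**Algorithm 3.1.** The parameters $\delta,\kappa,\sigma_{\min}>0$ and $\tau>1$ do not depend on $k$.

**Step 1.** Choose a symmetric matrix $H_k$ and any $y_{k,0}\in Y$. Let $\sigma_{k,0}=0$ and $j=0$.

**Step 2.** Let $q_{k,j}(s)=\nabla_xf(x_k,y_{k,j})^Ts+\frac12s^TH_ks$. Look for a step $s=s_{k,j}$ and multipliers $\lambda$ and $\mu\ge0$ such that

$$q_{k,j}(s)+\sigma_{k,j}\|s\|^\nu\le0, \tag{10}$$

$$x_k+s\in\Omega,\qquad\|\min\{-c_I(x_k+s),\mu\}\|\le\delta, \tag{11}$$

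$$\big\|\nabla q_{k,j}(s)+\nu\sigma_{k,j}\|s\|^{\nu-2}s+\nabla c_E(x_k+s)\lambda+\nabla c_I(x_k+s)\mu\big\|\le\kappa\|s\|^{\nu-1}. \tag{12}$$

**Step 3.** If a step was found, and (4) and (5) hold with $s_k=s_{k,j}$ and $y_{k+1}=y_{k,j}$, accept these values. In that case set $\sigma_k=\sigma_{k,j}$, $\lambda_{k+1}=\lambda$, $\mu_{k+1}=\mu$, and return.

**Step 4.** Otherwise let $y_{k,j+1}=y_k^{\rm re}$ and $\sigma_{k,j+1}=\max\{\sigma_{\min},\tau\sigma_{k,j}\}$, increase $j$ by one, and go back to Step 2.

Each execution of Step 2 is called a trial. As in [5], a trial is understood to end in finite time, either with a step or with a report of failure. A trial that fails in this way does not evaluate $f$.

The remaining assumptions are those of [5], with the same labels. In both cases they provide constants $L$ and $G$ such that

$$f(x_k+s_{k,j},y_{k,j})\le f(x_k,y_{k,j})+q_{k,j}(s_{k,j})+L\|s_{k,j}\|^\nu \tag{13}$$

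for every trial that finds a step, and

$$\|\nabla_xf(x_{k+1},y_{k+1})-\nabla q_{k,j}(s_k)\|\le G\|s_k\|^{\nu-1} \tag{14}$$

for the accepted trial $j$.

### 3.1 Case $\nu=2$

**Assumption A3** *A step is found whenever $\sigma_{k,j}>\|H_k\|$.*

**Assumption A4** *There is $\gamma_1>0$ such that all computed steps and all accepted steps satisfy, respectively,*

$$f(x_k+s_{k,j},y_{k,j})\le f(x_k,y_{k,j})+\nabla_xf(x_k,y_{k,j})^Ts_{k,j}+\gamma_1\|s_{k,j}\|^2,$$

$$\|\nabla_xf(x_{k+1},y_{k+1})-\nabla_xf(x_k,y_{k+1})\|\le\gamma_1\|s_k\|.$$

**Assumption A5** *There is $H_{\max}>0$ with $\|H_k\|\le H_{\max}$ for all $k$.*

By A4 and A5, (13) and (14) hold with $L=\gamma_1+H_{\max}/2$ and $G=\gamma_1+H_{\max}$.

### 3.2 Case $\nu=3$

**Assumption A6** *A step is found whenever $j\ge1$.*

**Assumption A7** *There is $\gamma_2>0$ such that (13) and (14) hold with $L=G=\gamma_2$.*

### 3.3 Complexity in both cases

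For $k\ge1$, the stationarity residual is

$$\chi_k=\|\nabla_xf(x_k,y_k)+\nabla c_E(x_k)\lambda_k+\nabla c_I(x_k)\mu_k\|.$$

We use the constants

$$\bar\sigma=L+\alpha,\qquad \sigma_{\max}=\max\{\sigma_{\min},\tau\bar\sigma\},\qquad K=G+\kappa+\nu\sigma_{\max},$$

$$J=1+\max\big\{0,\lceil\log_\tau(\bar\sigma/\sigma_{\min})\rceil\big\}.$$

The next lemma shows that a large residual forces a large decrease $\Delta_k$.

**Lemma 3.1** *Suppose that Assumption A1 holds, together with A3–A5 if $\nu=2$, or A6 and A7 if $\nu=3$. Then Algorithm 3.1 returns after evaluating $f$ in at most $J$ trials with $j\ge1$, and*

$$\Delta_k\ge\alpha\,(\chi_{k+1}/K)^{\nu/(\nu-1)}. \tag{15}$$

*Proof:* For $j\ge1$ we have $y_{k,j}=y_k^{\rm re}$ and $\sigma_{k,j}=\tau^{j-1}\sigma_{\min}$. If such a trial finds a step, then (10) and (13) give

$$f(x_k+s_{k,j},y_k^{\rm re})\le f(x_k,y_k^{\rm re})-(\sigma_{k,j}-L)\|s_{k,j}\|^\nu. \tag{16}$$

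When $\sigma_{k,j}\ge\bar\sigma$, that is, when $j\ge J$, this step satisfies (4). By Lemma 2.1 it also satisfies (5), so it is accepted. By A3 or A6, a step is found for all large $j$. This proves termination and the count of evaluations.

By (12), (14), and the triangle inequality,

$$\chi_{k+1}\le(G+\kappa+\nu\sigma_k)\|s_k\|^{\nu-1}. \tag{17}$$

If $\sigma_k\le\sigma_{\max}$, then (15) follows from (4) and (17).

Suppose that $\sigma_k>\sigma_{\max}$, and let $t=\sigma_k/(\tau\bar\sigma)>1$. The preceding trial had $j\ge1$ and parameter $t\bar\sigma>\bar\sigma$, so it found no step. Hence $\nu=2$, and A3 and A5 give $t(L+\alpha)\le H_{\max}\le2L$. Thus $t\alpha\le(2-t)L\le L$, and

$$\sigma_k-L\ge t\alpha+(t-1)L\ge t^2\alpha.$$

Now (16) gives $\Delta_k\ge\alpha(t\|s_k\|)^2$, while (17) gives $\chi_{k+1}\le Kt\|s_k\|$. So (15) holds in this case too. $\square$

We can now prove the main theorem.

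**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold, together with A3–A5 if $\nu=2$, or A6 and A7 if $\nu=3$. Let Step 3 of Algorithm 2.1 be carried out by Algorithm 3.1. Then the sequence of iterates is well defined and infinite, and the following hold for all $\varepsilon_{feas},\varepsilon_{opt}>0$.*

1. *At most $C/\varepsilon_{feas}$ indices $k\ge0$ satisfy $h(y_k)>\varepsilon_{feas}$.*

2. *For every $k\ge1$, we have $c_E(x_k)=0$, $c_I(x_k)\le0$, $\mu_k\ge0$, and $\|\min\{-c_I(x_k),\mu_k\}\|\le\delta$.*

3. *The number of indices $k\ge1$ with $\chi_k>\varepsilon_{opt}$ is at most*

$$\frac{F_0+\beta C}{\alpha}\left(\frac{K}{\varepsilon_{opt}}\right)^{\nu/(\nu-1)}.$$

*Moreover, each call of Algorithm 3.1 evaluates $f$ at no more than $J$ trial points with $j\ge1$, and at no more than one with $j=0$.*

*Proof:* Assumption A1 and Lemmas 2.1 and 3.1 show that every iteration can be completed, and give the count of evaluations. Item 2 is (11). Each index counted in item 1 contributes more than $\varepsilon_{feas}$ to the first sum in (8). By (15), each index $k$ counted in item 3 contributes $\Delta_{k-1}>\alpha(\varepsilon_{opt}/K)^{\nu/(\nu-1)}$ to the second sum. $\square$

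### 3.4 Comparison with the original statement

Let $h_{\max}$ be finite, and put $\rho_0=1/\theta_0-1$ and $\rho_{\max}=1/\theta_{\min}-1$. In place of $C$, the bounds of [5] contain

$$C'=\frac{F_0+\rho_0h_0+(\rho_{\max}-\rho_0)h_{\max}}{c}.$$

Since $M\le h_{\max}$ and $\theta_{\min}<1$,

$$\theta_0\,c\,C'=\theta_0F_0+(1-\theta_0)h_0+\frac{\theta_0-\theta_{\min}}{\theta_{\min}}\,h_{\max}\ \ge\ cC.$$

Therefore $C\le\theta_0C'$ for all values of the parameters.

The evaluation bound printed in [5] is $\lceil\log_\tau(\bar\sigma/\sigma_{\min})\rceil+1$, which is positive only if $\sigma_{\min}<\tau\bar\sigma$. In that range it equals $J$, and

$$K=\begin{cases}\gamma_1+H_{\max}+2\tau(H_{\max}/2+\gamma_1+\alpha)+\kappa,&\nu=2,\\ \kappa+3\tau(\gamma_2+\alpha)+\gamma_2,&\nu=3.\end{cases}$$

These are the constants of [5]. Thus items 1 and 3 imply the bounds (35), (38), (45), and (48) of that paper. The index $k=0$ is absent from item 3 because the algorithm defines no multipliers there. The evaluations made in the restoration phase are counted in neither paper.

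Two differences remain: the trial $j=0$ is counted in addition to $J$, and $K$ depends on $\sigma_{\min}$ when $\sigma_{\min}>\tau\bar\sigma$. Both are necessary.

To see this, take $\Omega=\mathbb R$, $Y$ a single point, $h=0$, $f(x,y)=x^2/2$, and $x_0=H_k=\alpha=1$, and solve the subproblems exactly. All assumptions hold with $\gamma_1=\gamma_2=H_{\max}=1$. As long as $x_k>1/2$, the trial $j=0$ yields $s=-x_k$, which violates (4) for both values of $\nu$.

- If $\sigma_{\min}=\bar\sigma$, the printed bound allows one evaluation, but the first iteration evaluates two trial points.
- While $x_k>1/2$, accepted steps have length at most $(\nu\sigma_{\min})^{-1/(\nu-1)}$. Hence the number of indices with $\chi_k=|x_k|>1/2$ tends to infinity with $\sigma_{\min}$, whereas the printed iteration bound does not involve $\sigma_{\min}$.

Finally, the proof of [5, Lemma 3.1] takes for granted that a step is found as soon as $\sigma_{k,j}\ge\|H_k\|/2+\gamma_1+\alpha$. Assumption A3 guarantees this only for $\sigma_{k,j}>\|H_k\|$. The last paragraph in the proof of our Lemma 3.1 serves only to close this gap without enlarging $K$.

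## 4 Final remarks

The proof of Theorem 2.1 uses $h_{\max}$ and $\theta_{\min}$ only to sharpen the constant. It remains valid if they are replaced by $+\infty$ and $0$, and then gives

$$\sum_{k=0}^\infty h(y_k)\le\frac{2}{(1-r)^2}\Big(h(y_0)+\frac{\theta_0}{1-\theta_0}\big(f(x_0,y_0)-f_{\min}\big)\Big).$$

This bound does not depend on $\beta$, whereas $C'$ grows linearly with $\beta$. So the orders of complexity require only that the penalty parameters be positive and non-increasing, and not that they stay away from zero.

Section 2 makes no use of the linear structure of $\mathbb R^n$. It therefore applies also to the metric-space algorithm of [6], with $\|s_k\|$ replaced by the distance between consecutive iterates.

Theorem 3.1 counts the iterates that fail each test, so the first $k\ge1$ that passes both tests is at most one plus the sum of the bounds in items 1 and 3. It does not bound the last index at which a test fails, and we make no claim about the statement of that kind made for sample average approximation in [5, Section 3.3].
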